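# A de Finetti Theorem for Causal Structure Learning with Exchangeable Streaming Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In causal discovery with streaming features, a partial ancestral graph (PAG) is updated whenever a new variable is measured. Existing guarantees presuppose a finite true graph, so they do not say what is learned from a stream with no last feature. We answer this question for exchangeable streams, whose arrival order carries no information. We assume acyclicity, faithfulness, perfect conditional independence information and no selection bias. Hidden confounding is unrestricted.

We prove that a stream of PAGs is exchangeable if and only if it is sampled from a random *causal continuum*, an explicit causal counterpart of a graphon. Every feature is either a random point on one of countably many Markov chains or a passive readout, and only the former can be identified as causes. Consequently, an exchangeable stream in which three features never form a Markov chain never identifies a cause. Moreover, in any exchangeable stream, every visible edge is almost surely deleted later.

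The proof also gives a finite law. Let the $N$ features of any system arrive in uniformly random order, and let its longest unconfounded causal chain have $\ell$ features. Then the PAG of the first $k$ features says more than their marginal dependence graph with probability at most $11k^3\ell/N$. The resulting threshold $(N/\ell)^{1/3}$ is attained.

**Keywords:** causal discovery, streaming features, exchangeability, latent projection, graph limits, partial ancestral graphs

## 1 Introduction

Causal conclusions drawn from observational data depend on which variables have been measured. Two variables that look directly connected may be separated by a third that is recorded later, and a cause can be recognized only when suitable auxiliary variables are available (Spirtes et al. 2000). In many applications, the measured variables are a small and growing part of a much larger system.

The streaming features (SF) setting (Yu et al. 2010) models this situation. De Miguel et al. (2026) recently introduced FCI-SF, an incremental version of fast causal inference (FCI). Given perfect conditional independence (CI) information, it returns after each arrival the PAG of the latent projection of a fixed finite graph. They also interpret their experiments as showing that more is learned about the system as features accumulate.

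Two questions remain. First, what is being learned when the stream never ends? There is no final graph, and the limit of the skeletons is no substitute. For a Brownian motion observed at random times, every edge is eventually deleted, although all features are dependent. Second, how many features must arrive before CI tests reveal anything beyond marginal dependence?

We study both questions when the arrival order is uninformative, as it is when features are drawn independently from a pool or revealed in random order. Throughout, we assume acyclicity, faithfulness, perfect CI information and no selection bias. The contributions are the following:

- We establish the *fork confounding property*: in an exchangeable stream, an observed common parent almost surely leaves its children confounded.
- We characterize all exchangeable streams of PAGs as mixtures of causal continua. No sparsity or parametric assumption is made.
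- We determine which PAGs can occur in such a stream, and show that no edge certified as unconfounded is permanent.
- For every finite system with $\ell\ge3$ revealed in random order, we show that the first nontrivial CI appears after a number of features of order between $(N/\ell)^{1/3}$ and $N/\ell$. Both orders are attained.

Section 2 discusses earlier work, and Section 3 fixes the terminology. Section 4 recalls the classical theorem for exchangeable graphs. Section 5 presents the new representation, Section 6 treats finite systems, and Section 7 concludes. The longer proofs are in Appendices A and B.

## 2 Related Work

### 2.1 Causal Discovery on Partial Feature Sets

Maximal ancestral graphs (MAGs) describe the CI relations that remain when variables are hidden (Richardson and Spirtes 2002), and FCI recovers their equivalence class (Spirtes et al. 2000; Zhang 2008a). The independence preservation property of De Miguel et al. (2026) states that nonadjacent features stay nonadjacent. Roumpelaki et al. (2016) and Faller et al. (2024) compare outputs across feature subsets in order to evaluate algorithms. Mayo-Wilson (2014) studies what is lost when only small subsets are measured jointly.

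Robins and Wasserman (1999) argued that, under priors allowing many potential confounders, the absence of confounding is too improbable to support causal inference. Our finite bound is related in spirit, but it places no prior on the graph. It holds for every graph, and only the arrival order is random.

### 2.2 Exchangeable Random Structures

Representation theorems describe all probability models for a structure that are coherent across sample sizes and invariant to labels. They underlie Bayesian nonparametric modeling (Orbanz and Roy 2015). Table 1 lists the closest results. To our knowledge, none was available for causal graphs under latent projection. The causal de Finetti theorem of Guo et al. (2023) concerns a different symmetry, namely exchangeable *samples* of a fixed set of variables.

We borrow two ideas. The use of an auxiliary infinite set of features as landmarks follows Forman et al. (2018). The principle that an exchangeable structure cannot single out finitely many new elements is central to Ackerman et al. (2016).

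**Table 1:** Representation theorems for exchangeable structures.

| Structure | Passing to a subset | Limit object | Reference |
|---|---|---|---|
| Partitions | Restriction | Paintbox | Kingman (1978) |
| Graphs | Induced subgraph | Graphon | Hoover (1979); Aldous (1981) |
| Partial orders | Induced order | Poset kernel | Janson (2011) |
| Hierarchies | Restriction | Real tree | Forman et al. (2018) |
| PAGs | Latent projection | Causal continuum | This work |

## 3 Formal Framework

A *causal graph* $\mathcal G$ is a finite graph with directed and bidirected edges and no directed cycle. A pair of features may carry an edge of each type. Every MAG without undirected edges is a causal graph. We write $An(\cdot)$ for ancestors and count each vertex among its own ancestors. We abbreviate $\mathbf T\cup\{Z\}$ as $\mathbf T+Z$.

### 3.1 CI Models

Replacing each bidirected edge by a hidden common parent gives a directed acyclic graph (DAG). Its d-separations among the features form the CI model $\mathcal I(\mathcal G)$. The PAG of $\mathcal G$ and the model $\mathcal I(\mathcal G)$ determine each other. We use two standard facts.

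**(F1)** In a DAG, every inclusion-minimal set separating $A$ and $B$ lies in $An(A,B)$. A set $\mathbf Z$ separates $A$ and $B$ if and only if it disconnects them in the moral graph of $An(A,B,\mathbf Z)$ (Lauritzen et al. 1990; Tian et al. 1998).

**(F2)** Two causal graphs with the same minimal separating sets for every pair have the same CI model. Indeed, FCI obtains the PAG from the nonadjacent pairs and any one separating set for each (Zhang 2008a).

A feature is a *separator in* $\mathbf S$ if it belongs to a minimal separating set $\mathbf Z\subseteq\mathbf S$ of two features of $\mathbf S$. If $\mathbf S$ has no separator, then by (F2) its PAG is that of the bidirected graph joining the marginally dependent pairs.

A feature $X$ is an *identified cause* of $Y\ne X$ if it is an ancestor of $Y$ in every causal graph with the given CI model. Every directed edge of a PAG is such a relation.

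### 3.2 Latent Projection

The latent projection $\mathcal G_{\mathbf S}=L(\mathcal G,\mathbf S)$ has the following edges between distinct $X,Y\in\mathbf S$.

- It has $X\to Y$ if some directed path from $X$ to $Y$ has its interior outside $\mathbf S$.
- It has $X\leftrightarrow Y$ if two directed paths, possibly trivial, end in $X$ and $Y$, have all their other vertices outside $\mathbf S$, and start either at a common vertex or at the two ends of a bidirected edge.

Projections compose, and they preserve ancestry and CI among the retained features (Verma 1993; Richardson et al. 2023).

A set $\mathbf C$ is a *causal chain* if $\mathcal G_{\mathbf C}$ is a directed path with no other edges. Its features then form a Markov chain.

**Lemma 1.** *Let $\mathbf R$ be a set of features, none of which is a separator in the feature set of $\mathcal G$. Give each $X\in\mathbf R$ a new child $X^*$, project out $\mathbf R$, and rename $X^*$ as $X$. The resulting graph has the same CI model, and in it the members of $\mathbf R$ have no children. In particular, every identified cause is a separator.*

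*Proof.* Minimal separating sets avoid $\mathbf R$ in $\mathcal G$ by assumption, and in the new graph by (F1). For a conditioning set disjoint from $\mathbf R$, replacing an endpoint $X$ by $X^*$ does not affect separation. Now apply (F2). □

### 3.3 Exchangeable Streams

**Definition 1 (Stream).** A *stream* is a random sequence $\mathcal P_1,\mathcal P_2,\dots$, where $\mathcal P_n$ is the PAG of a causal graph on features $1,\dots,n$, and its CI model is the restriction of that of $\mathcal P_{n+1}$. The stream is *exchangeable* if the law of each $\mathcal P_n$ is invariant under permutations of its features.

Under our standing assumptions, the successive outputs of FCI-SF form a stream (De Miguel et al. 2026, Corollary 7). Conversely, every realization of a stream is faithful to some distribution (Proposition 11).

Exchangeable streams also describe large finite systems. Take any systems whose sizes tend to infinity and reveal each in uniformly random order. By a diagonal argument, the laws of $\mathcal P_1,\mathcal P_2,\dots$ converge along a subsequence to those of an exchangeable stream.

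## 4 The Traditional Representation of Exchangeable Graphs

We need the Aldous–Hoover theorem in the following form (Kallenberg 2005, Theorem 7.22).

> Let $\Lambda$ and $M_1,M_2,\dots$ take values in standard Borel spaces, and let $(E_{ij})$ be a random undirected graph on the positive integers. Suppose their joint law is invariant under finite permutations of the indices. Then this law can be generated as follows. Draw a random triple $(\Lambda,f,W)$, where $f$ is a measurable map on $[0,1]$ and $W:[0,1]^2\to[0,1]$ is symmetric and measurable. Draw independent uniform types $\omega_i$. Set $M_i=f(\omega_i)$, and include the edges independently with probabilities $W(\omega_i,\omega_j)$.

The theorem does not apply directly to PAGs. Hiding a feature creates edges, so $\mathcal P_n$ is not an induced subgraph of $\mathcal P_{n+1}$. CI models do restrict correctly, but they consist of relations of every arity. The general form of the theorem then supplies a random variable for every finite set of features, and it does not say which functions of these variables produce valid CI models. The representation below uses randomness only for single features and pairs, and every choice of its parameters is valid.

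## 5 The Proposed Representation

### 5.1 Fork Confounding under Feature Arrival

A fork $X\leftarrow Z\to Y$ is *unconfounded* if the edge $X\leftrightarrow Y$ is absent. A causal graph is *saturated* if it has no unconfounded fork. An unconfounded fork can be observed only by measuring one particular feature.

**Proposition 2 (Fork confounding property).** *Let $\mathbf T$ be a set of features of a causal graph $\mathcal G$, and let $X,Y\in\mathbf T$ be distinct. At most one $Z\notin\mathbf T$ makes $X\leftarrow Z\to Y$ an unconfounded fork of $\mathcal G_{\mathbf T+Z}$.*

*Proof.* Suppose $Z$ and $Z'$ both do. By acyclicity, we may assume that $Z'$ is not an ancestor of $Z$. There are directed paths from $Z'$ to $X$ and to $Y$ whose interiors avoid $\mathbf T$. They also avoid $Z$, so $X\leftrightarrow Y$ is an edge of $\mathcal G_{\mathbf T+Z}$, a contradiction. □

Among infinitely many exchangeable features, a given feature is this exceptional one with probability zero. An exchangeable sequence of causal graphs related by latent projection is therefore almost surely saturated. In particular, it is free of hidden confounding at every stage only if no feature ever has two children.

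### 5.2 Causal Continua

Consider countably many *lines* sharing a time axis. The point $(j,t)\in\mathbb N\times(0,1)$ lies on line $j$ at time $t$. A *route* is a set
$$\bigcup_{j\in\mathbb N}\{j\}\times(\alpha_j,\beta_j),\qquad 0\le\alpha_j\le\beta_j\le1,$$
specified by its sequence of endpoints. It stands for a directed path that visits its points in order of time. A *trek* is an ordered pair of routes, regarded as leaving a common hidden source. Either route may be empty.

**Definition 2 (Causal continuum).** A *causal continuum* consists of:

1. a sequence of treks, called the *shared* treks;
2. a measurable map assigning to each type $\omega\in[0,1]$ either a point $(j,t)$ or a sequence of treks, such that each single time $t$ is assigned with Lebesgue measure zero; and
3. a symmetric measurable function $W:[0,1]^2\to[0,1]$.

A stream is sampled from a continuum in four phases.

**Phase 1:** Every feature draws an independent uniform type. A feature that is assigned a point is a *carrier*. It lies on every route containing that point.

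**Phase 2:** Every other feature is a *readout*. It has time $1$ and adds its own treks to the shared ones. It lies on the first route of each of its own treks and on no other route. Pairs of readouts are *linked* independently, with probability given by $W$ at their types.

**Phase 3:** For each finite set $\mathbf T$ of features, define a causal graph $\mathcal H^{\mathbf T}$.

- Draw $X\to Y$ if $X$ immediately precedes $Y$ among the members of $\mathbf T$ on some route.
- Draw $X\leftrightarrow Y$, for $X\ne Y$, if they are the earliest members of $\mathbf T$ on the two routes of a trek, or if they are linked readouts.

**Phase 4:** For each finite $\mathbf S$, set
$$\mathcal G_{\mathbf S}=\bigcup_{\mathbf T\supseteq\mathbf S}L(\mathcal H^{\mathbf T},\mathbf S),\tag{1}$$
where $\mathbf T$ ranges over finite sets. Let $\mathcal P_n$ be the PAG of $\mathcal G_{\{1,\dots,n\}}$.

The union in Eq. (1) lets features that have not yet arrived act as hidden variables. Our main result is the following.

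**Theorem 3.** *A stream is exchangeable if and only if it has the law obtained by drawing a random causal continuum and then sampling from it. The continuum can be chosen so that, almost surely, any finitely many carriers on the same line form a causal chain.*

Readouts have no children, so they are never identified as causes. Thus all identified causes lie on countably many Markov chains, however dense or confounded the system is.

A directed edge $X\to Y$ of a PAG is *visible* (Zhang 2008b) if some feature $A$ not adjacent to $Y$ reaches $X$ by an edge into $X$, or by a collider path into $X$ whose interior vertices are parents of $Y$. Visible edges are those certified to be unconfounded.

**Corollary 4.**

1. *A PAG occurs with positive probability in some exchangeable stream if and only if it is the PAG of a saturated graph.*
2. *Suppose the first three features of an exchangeable stream almost surely contain no separator. Then the stream consists of the PAGs of an exchangeable bidirected graph, and almost surely no cause is ever identified.*
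3. *In an exchangeable stream, almost surely, every member of a minimal separating set of $A$ and $B$ eventually becomes nonadjacent to both. In particular, every visible edge is eventually deleted.*
4. *Sample a stream from a fixed continuum, and let $\mathcal P$ be a PAG on $k$ features. Among ordered $k$-tuples of distinct features from the first $n$, the fraction whose PAG is $\mathcal P$ converges almost surely to $\Pr(\mathcal P_k=\mathcal P)$.*

Both results are proved in Appendix A. Part 4 is a form of consistency in the number of features: one endless run of FCI-SF determines the sampling law of the continuum behind it. We do not claim that the continuum itself is unique.

### 5.3 Example of a Sampled Stream

Let all features be carriers, spread uniformly over
$$I_1=\{1\}\times(0,\tfrac12),\qquad I_2=\{2\}\times(0,\tfrac12),\qquad I_3=\{3\}\times(\tfrac12,1).$$
Take the routes $I_1\cup I_3$ and $I_2\cup I_3$, each paired with an empty route. Suppose $X_1$ lands on $I_1$, $X_2$ lands on $I_2$, and $X_3,X_4$ land on $I_3$ in this order of time. The graph is $X_1\to X_3\leftarrow X_2$ together with $X_3\to X_4$, and FCI-SF reports $X_3\to X_4$ as a visible edge. Some later feature lands between $X_3$ and $X_4$. The edge is then deleted, although $X_3$ remains an identified cause of $X_4$.

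Now reverse time, so that line 3 branches into lines 1 and 2. A feature on line 3 is a common cause of features on the other two lines, but it does not separate them. Features that have not yet arrived lie between it and the branching point, and Eq. (1) records them as hidden confounders.

## 6 Finite Causal Systems

Let $\mathcal G$ be any causal graph on $N$ features, and let $\ell$ be the largest size of a causal chain in it. The number $\ell$ can be far smaller than the length of the longest directed path, because shortcuts and confounders break chains.

Reveal the features in uniformly random order. Let $\tau$ be the first time at which the observed set contains a separator, with $\tau=\infty$ if there is none. Before time $\tau$, the PAG is a function of the marginal dependence graph and no cause is identified.

**Theorem 5.**

1. *For every $\mathcal G$ and $k$, $\ \Pr(\tau\le k)\le 11k^3\ell/N$.*
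2. *If $\ell\ge3$, then $\mathbb E\,\tau\le3(N+1)/(\ell+1)$. Equality holds for a directed path together with isolated features.*
3. *For every $\varepsilon>0$ there is a constant $C$ with the following property. For each $\ell\ge3$ there are arbitrarily large graphs, with longest causal chain $\ell$, in which the first $C(N/\ell)^{1/3}$ features identify a cause with probability at least $1-\varepsilon$.*

The proof is in Appendix B. In particular, as $N\to\infty$, some fixed number of random features contains a separator with probability bounded away from zero if and only if a causal chain contains a constant fraction of all features.

## 7 Conclusion

This work identified the limit object of causal discovery with exchangeable streaming features. Under the standing assumptions, every such stream is sampled from a random causal continuum, and its identified causes lie on countably many Markov chains. The theorem also describes all priors over PAGs that are label-invariant and coherent across numbers of variables. For finite systems in random order, the longest causal chain determines, up to a power, how long discovery must wait for its first nontrivial CI.

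These conclusions depend on the arrival order being uninformative. A designed order can target the exceptional features of Proposition 2, which a random order tends to miss. Quantifying the advantage of such designs remains open, as do extensions to selection bias, feedback and finite samples.

## Appendix A Correctness of the Representation

We first show that separators lie on few causal chains. These chains become the lines of the continuum. We then show that countably many treks account for all edges, apart from links between readouts.

### A.1 Separators Lie on Few Chains

Write $X\prec Y$ if $\mathcal G_{\{X,Y\}}$ consists of the single edge $X\to Y$. In any DAG projecting to $\mathcal G$, this says that $X$ is a proper ancestor of $Y$ and that every directed path from an ancestor of $X$ to $Y$ contains $X$. Two features are *comparable* if they are related by $\prec$.

**Lemma 6.** *(i) If distinct $X,X'\prec Y$ have a common ancestor in such a DAG, they are comparable. (ii) A set is a causal chain if and only if its members are pairwise comparable.*

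*Proof.* (i) A directed path from the common ancestor through $X$ to $Y$ must contain $X'$. Hence one is an ancestor of the other, say $X$ of $X'$. Any directed path from an ancestor of $X$ to $X'$ extends to $Y$. The extended path contains $X$, necessarily before $X'$. Thus $X\prec X'$.

(ii) Members of a causal chain are clearly comparable. Conversely, list pairwise comparable features $X_1,\dots,X_r$ in ancestral order. Their projection contains each $X_i\to X_{i+1}$. A bidirected edge would survive in the projection onto its endpoints. An edge $X_i\to X_j$ with $j>i+1$ would produce $X_{i+1}\leftrightarrow X_j$ in the projection onto that pair. Both are excluded. □

For a feature set $\mathbf T$, let $\mathrm{Sep}(\mathbf T)$ be the set of features $Z\notin\mathbf T$ that are separators in $\mathbf T+Z$.

**Proposition 7.** *If $\mathcal G$ is saturated and $|\mathbf T|=k$, then $\mathrm{Sep}(\mathbf T)$ is a union of at most $5k^2$ causal chains.*

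*Proof.* **Separation as an edge cut.** Build a DAG $\mathcal D$ as follows. Replace bidirected edges by hidden common parents. Give each feature $X$ a single hidden child $X^+$, which takes over the outgoing edges of $X$. Since $\mathcal G$ is saturated, $\mathcal D$ projects to $\mathcal G$. Write $e_X$ for the edge $X\to X^+$. Ancestors are taken in $\mathcal D$, and connectivity ignores directions.

A set of features $\mathbf Z\subseteq An(A,B)$ separates $A$ and $B$ if and only if deleting the edges $e_Z$, $Z\in\mathbf Z$, disconnects $A$ from $B$ in $\mathcal D[An(A,B)]$. This follows from (F1). After the deletion, a path can pass through $Z\in\mathbf Z$ only between two of its parents, which are adjacent in the moral graph. Conversely, a moral edge between parents outside $\mathbf Z$ can be replaced by their edges to a common child.

Call $X$ and $X^+$, for $X\in\mathbf T$, *terminals*. Let $\mathcal D'$ be $\mathcal D$ without the edges $e_X$, $X\in\mathbf T$. Each deleted edge joins two terminals.

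**Each separator gives a bridge.** Let $Z\in\mathrm{Sep}(\mathbf T)$ belong to a minimal separating set of $A,B\in\mathbf T$, and put $K=\mathcal D'[An(A,B)]$. Delete from $\mathcal D[An(A,B)]$ the edges of the other members of this separating set. By minimality, a path from $A$ to $B$ remains, and $e_Z$ is a bridge on it. Hence $e_Z$ is also a bridge of $K$. Following the path from $Z$, away from $e_Z$, up to its first terminal shows that

$$\text{the component of }Z\text{ in }K-e_Z\text{ contains a terminal.}\tag{2}$$

Take a directed path from $Z$ to $\{A,B\}$, and let $Q$ be its first vertex in $\mathbf T$. The part up to $Q$ lies in $\mathcal D'$. Let $M_Q$ be the component of $Q$ in $\mathcal D'[An(Q)]$. It depends only on $Q$ and $\mathbf T$. Since $M_Q\subseteq K$, the edge $e_Z$ is a bridge of $M_Q$, and $Q$ lies on the side of $Z^+$. Let $U(Z)$ be the other side, which contains $Z$.

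**Case 1: $U(Z)$ contains a terminal.** Group these features by $Q$ and by the set of terminals in $U(Z)$. For fixed $Q$, the sides of bridges away from $Q$ are nested or disjoint. Their terminal sets therefore form a laminar family on at most $2k$ elements, which has fewer than $4k$ nonempty members. This gives at most $4k^2$ groups.

Let $Z\ne Z'$ be in one group. Their sides intersect, so we may assume $U(Z)\subsetneq U(Z')$. The set $F=U(Z')\setminus U(Z)$ contains $Z^+$ and $Z'$ but no terminal. Hence the only edges of $\mathcal D[An(Q)]$ with exactly one end in $F$ are $e_Z$, which enters $F$, and $e_{Z'}$, which leaves it.

The directed path from $Z$ to $Q$ must use $e_{Z'}$, so $Z$ is an ancestor of $Z'$. No ancestor of $Z$ lies in $F$, since its path to $Z$ would pass through $Z'$. Every directed path from an ancestor of $Z$ to $Z'$ therefore enters $F$ through $e_Z$. Thus $Z\prec Z'$.

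**Case 2: $U(Z)$ contains no terminal.** Now $e_Z$ is the only edge of $\mathcal D[An(Q)]$ with exactly one end in $U(Z)$. Hence $An(Z)\subseteq U(Z)$ and $Z\prec Q$.

Since $An(Z)$ contains no terminal, (2) gives an edge of $K-e_Z$ from some $s\in An(Z)$ to a vertex outside $An(Z)$. It is necessarily directed outward. Continue it by a directed path toward $\{A,B\}$, stopping at the first vertex $P\in\mathbf T$. Then $s$ has directed paths in $K-e_Z$ to both $P$ and $Z$. Consequently, $e_Z$ separates $P$ from $Q$ in $K$.

Group these features by $(P,Q)$, which gives at most $k^2$ groups. Let $Z'$ be in the group of $Z$, with corresponding vertex $s'$. The directed paths from $s'$ to $P$, and from $s'$ through $Z'$ to $Q$, lie in $\mathcal D'[An(P,Q)]\subseteq K$. Together they connect $P$ to $Q$, so one of them contains $Z$. Thus $Z,Z'\prec Q$ have the common ancestor $s'$, and they are comparable by Lemma 6(i).

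By Lemma 6(ii), every group is a causal chain. □

### A.2 Carriers and Readouts

We repeatedly use the following observation.

**(R)** Suppose infinitely many events have the same probability and at most a fixed number $b$ of them can occur together. Then each has probability zero, since $n$ times that probability is at most $b$ for every $n$.

The next lemma lets us make choices without losing exchangeability.

**Lemma 8.** *Consider an exchangeable random structure on countably many features, whose restriction to each finite set takes countably many values. Suppose each finite restriction has a finite nonempty set of possible decorations, defined without reference to labels, and that decorations restrict consistently to subsets. Then the structure can be decorated consistently so that the result is exchangeable.*

*Proof.* Decorate the first $n$ features uniformly at random. For $k\le n$, the restriction to the first $k$ features has a permutation-invariant law with the prescribed undecorated marginal. Along a diagonal subsequence, these laws converge for every $k$. The limits are consistent, and Kolmogorov's extension theorem applies. □

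A *graph stream* is a family of causal graphs $\mathcal G_{\mathbf S}$, indexed by the finite subsets of a countably infinite feature set, with $\mathcal G_{\mathbf S}=L(\mathcal G_{\mathbf T},\mathbf S)$ whenever $\mathbf S\subseteq\mathbf T$.

**Proposition 9.** *Every exchangeable stream has the law of the PAGs of a graph stream with feature colors in $\{0,1,2,\dots\}$, such that graphs and colors are jointly exchangeable and, almost surely:*

1. *features of color $0$ have no children in any $\mathcal G_{\mathbf S}$; and*
2. *any two features of the same positive color are comparable.*

*Proof.* Apply Lemma 8, where a decoration is a causal graph with the given CI model and restriction is latent projection. This gives an exchangeable graph stream. By Proposition 2 and (R), all its graphs are almost surely saturated.

Set aside an infinite set $\mathbf A$ of features with infinite complement, and enumerate its ordered pairs as $(U_j,V_j)$, $j\ge1$. Give $X\notin\mathbf A$ the least color $j$ such that $U_j\prec X\prec V_j$, and color $0$ if there is none. The colored structure outside $\mathbf A$ is exchangeable, and its PAGs have the original law. Property 2 follows from Lemma 6(i).

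Fix a finite set $\mathbf T$ and a further feature $Z$, all outside $\mathbf A$. By Proposition 7, the set $\mathrm{Sep}(\mathbf T)\cap(\mathbf A+Z)$ has at most $5|\mathbf T|^2$ pairwise incomparable members. In particular, at most that many of its members lack a $\prec$-predecessor in it, and likewise for successors. The members of $\mathbf A+Z$ play symmetric roles here. By (R), almost surely, if $Z\in\mathrm{Sep}(\mathbf T)$ then $Z$ has a predecessor and a successor in $\mathbf A$, and so has positive color.

Thus no feature of color $0$ is a separator in any finite set outside $\mathbf A$. Discard $\mathbf A$ and apply Lemma 1 to the features of color $0$ in each $\mathcal G_{\mathbf S}$. This operation commutes with projection and relabeling. It changes neither the CI models nor the graphs on positively colored features. □

We now call the features of color $0$ readouts, and the others carriers.

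### A.3 Construction of the Treks

Suppose the features are linearly ordered, consistently with ancestry. Call a pair $(\mathbf P,\mathbf Q)$ of possibly infinite feature sets *genuine* if the following hold for every finite $\mathbf S$.

**(G1)** Consecutive members of $\mathbf P\cap\mathbf S$ are joined by a directed edge of $\mathcal G_{\mathbf S}$, and likewise for $\mathbf Q\cap\mathbf S$.

**(G2)** If both intersections are nonempty, their first members are equal or are joined by a bidirected edge of $\mathcal G_{\mathbf S}$.

A genuine pair *witnesses* an edge of $\mathcal G_{\mathbf S}$ in the following cases.

- It witnesses $X\to Y$ if $\mathbf Q=\emptyset$, $\mathbf P\cap\mathbf S=\{X,Y\}$, and $X,Y$ are the first and last members of $\mathbf P$.
- It witnesses $X\leftrightarrow Y$ if $\mathbf P\cap\mathbf S=\{X\}$, $\mathbf Q\cap\mathbf S=\{Y\}$, and $X,Y$ are the last members of $\mathbf P,\mathbf Q$.

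In a finite graph, the paths defining a projected edge provide a witness. Witnesses restrict by intersection. By Lemma 8, we may therefore equip the colored stream, exchangeably, with such a linear order and with a chosen witness for every edge of every $\mathcal G_{\mathbf S}$. A bidirected edge receives a witness for each ordering of its endpoints.

An exchangeable linear order has the law of the order of independent uniform variables. Hence the *time* $t(X)$, defined as the limiting fraction of features preceding $X$, exists and is strictly increasing in the order, almost surely.

We need four properties.

**(E) Extension.** If $(\mathbf P,\mathbf Q)$ and $(\mathbf P',\emptyset)$ are genuine and the last member of $\mathbf P$ is the first member of $\mathbf P'$, then $(\mathbf P\cup\mathbf P',\mathbf Q)$ is genuine. The same holds for extending $\mathbf Q$. Indeed, (G1) and (G2) are immediate for sets containing the junction, and they pass to subsets by projection.

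**(S) One branch per color.** In a genuine pair, two carriers of the same color cannot lie one in $\mathbf P\setminus\mathbf Q$ and one in $\mathbf Q\setminus\mathbf P$. Otherwise (G2) would put a bidirected edge in their projection.

**(C) Convexity.** Let $X<Z<Y$ be carriers of the same color. If $X,Y\in\mathbf P$, then $Z\in\mathbf P$, since otherwise (G1) would put $X\to Y$ in the causal chain $\mathcal G_{\{X,Z,Y\}}$. The same holds for $\mathbf Q$ and, by (S), for $\mathbf P\cup\mathbf Q$.

For the last property, split the features into two fixed infinite sets, the *landmarks* and the *regular* features.

**(D) Duplication.** Let $\Phi$ be a measurable property of tuples of distinct features, defined from the decorated stream without reference to labels. Almost surely, in any tuple satisfying $\Phi$, any entry $Z$ can be replaced by a landmark so that $\Phi$ still holds. The landmark can be chosen arbitrarily close to $Z$ in time, on either prescribed side.

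To prove (D), fix the other entries. As the remaining entry $V$ ranges over all other features, the pairs consisting of the indicator of $\Phi$ and $t(V)$ form an exchangeable sequence. By de Finetti's theorem, they are conditionally independent and identically distributed. The conditional measure of the times at which $\Phi$ holds has no atoms, because times are distinct. For an atomless measure on the line, almost every point has positive mass in each one-sided neighborhood. Such a neighborhood then contains infinitely many suitable landmarks.

Call a genuine pair *admissible* if it is built as follows. Start from the chosen witness of an edge of $\mathcal G_{\mathbf S'}$. Here $\mathbf S'$ consists of landmarks and at most one regular feature, which must be a readout and the last member of $\mathbf P$. Then attach, using (E), at most two chosen witnesses of directed edges of graphs on two landmarks.

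Readouts have no children, so they can occur only as last members. An admissible pair therefore contains no regular readout other than the one specified.

**Proposition 10.** *Almost surely, for every finite set $\mathbf S$ of regular features and every edge $e$ of $\mathcal G_{\mathbf S}$ that does not join two readouts, some admissible pair intersects $\mathbf S$ exactly as a witness of $e$ does.*

*Proof.* Remove from $\mathbf S$ the readouts that are not endpoints of $e$. This keeps the edge $e$, and the pair built below does not contain them. Let $(\mathbf P,\mathbf Q)$ be the chosen witness of $e$, with any readout endpoint in $\mathbf P$.

Call an endpoint a *head* if $e$ has an arrowhead there, and a *tail* otherwise. Call a non-endpoint $Z\in\mathbf S$ *flagged* if $\mathbf P\cup\mathbf Q$ contains an earlier feature of the color of $Z$. Let $\varepsilon$ be less than half the smallest time difference in $\mathbf S$.

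Using (D), replace the carriers $Z\in\mathbf S$ one at a time by landmarks $Z'$ within time $\varepsilon$. Preserve the colors, the presence of the edge, and the flags of its chosen witness. Only countably many properties are involved. Take $Z'$ earlier than $Z$ if $Z$ is a head or is flagged, and later otherwise.

Let $(\mathbf P',\mathbf Q')$ be the chosen witness for the resulting tuple. Then $\mathbf P'\cup\mathbf Q'$ contains no carrier $Z\in\mathbf S$:

- If $Z$ is an unflagged non-endpoint, it is earlier than $Z'$, and the union contains no such feature of its color.
- If $Z$ is flagged, the union contains a feature of its color earlier than $Z'$ and omits $Z'$. By (C), it omits the later feature $Z$.
- If $Z$ is a tail, it precedes the first member $Z'$ of $\mathbf P'$, and $\mathbf Q'$ is empty.
- If $Z$ is a head, then $Z'$ is the last member of one of the two sets and is absent from the other. The later feature $Z$ is not in the former set, and by (S) it is not in the latter.

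For each carrier endpoint $Z$, use (D) to choose a landmark $Z''$ of the same color, within time $\varepsilon$, on the side of $Z$ opposite to $Z'$. Attach at $Z'$ the chosen witness of the directed edge of $\mathcal G_{\{Z',Z''\}}$. By (C), this witness contains $Z$. By the choice of $\varepsilon$, it contains no other member of $\mathbf S$. The resulting pair is admissible and has the required intersections. □

### A.4 The Main Result

*Proof of Theorem 3.* **Every continuum gives an exchangeable stream.** Directed edges increase time, so each $\mathcal H^{\mathbf T}$ is acyclic. If $\mathbf T\subseteq\mathbf T'$, every edge of $\mathcal H^{\mathbf T}$ is an edge of $L(\mathcal H^{\mathbf T'},\mathbf T)$, as one sees by following its routes through the added features. Thus the graphs in Eq. (1) increase with $\mathbf T$ and eventually stabilize. For $\mathbf S\subseteq\mathbf S'$, one sufficiently large $\mathbf T$ serves both sets, which gives $\mathcal G_{\mathbf S}=L(\mathcal G_{\mathbf S'},\mathbf S)$. The sampling is symmetric in the features, and mixtures preserve exchangeability.

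**Every exchangeable stream arises in this way.** Use the decorated graph stream above. Its regular features have the original law of PAGs.

To a feature set, associate the route whose endpoints $\alpha_j,\beta_j$ are the infimum and supremum of the times of its members of color $j$. Put $\alpha_j=\beta_j=0$ if there are none. Each admissible pair thereby gives a trek.

An admissible pair is specified by a finite list of landmarks and edge types, possibly with a placeholder for one regular readout. Enumerate these specifications once, using the empty trek whenever a specification is invalid. Define the following data.

- Let $\Lambda$ be the sequence of treks specified without a placeholder.
- For a regular carrier $X$, let $M_X$ be its color and time.
- For a regular readout $X$, let $M_X$ be the sequence of treks with $X$ in the placeholder.
- Link two regular readouts if they are joined by a bidirected edge in $\mathcal G_{\mathbf T}$ for every finite regular set $\mathbf T$ containing them.

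Permuting the regular features leaves $\Lambda$ unchanged and permutes the other data. The theorem of Section 4 therefore applies. Conditionally on $(\Lambda,f,W)$, these data are generated by Phases 1 and 2 from a causal continuum. Its times have no atoms, since distinct features have distinct times. It remains to show that Phases 3 and 4 return the original graphs.

First, a regular carrier $Z$ almost surely lies on one of these routes if and only if it belongs to the corresponding feature set. If its time lies in the open interval, this follows from (C). If it belongs to the set, its time lies in the closed interval. Its time equals an endpoint with probability zero, because it is conditionally atomless and independent of $\Lambda$ and of the other features' marks.

By (G1), (G2) and the definition of links, $\mathcal H^{\mathbf T}$ is therefore a subgraph of $\mathcal G_{\mathbf T}$. So the right side of Eq. (1) is contained in $\mathcal G_{\mathbf S}$.

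Conversely, by Proposition 10, every edge of $\mathcal G_{\mathbf S}$ that does not join two readouts belongs to $\mathcal H^{\mathbf S}$. So does every edge between linked readouts. Finally, let $X\leftrightarrow Y$ join unlinked readouts. It is absent from $\mathcal G_{\mathbf T}$ for some regular $\mathbf T\supseteq\mathbf S$, so it is the projection of two paths in $\mathcal G_{\mathbf T}$ that use other edges. Every vertex on these paths, other than $X$ and $Y$, has a child and is thus a carrier. Hence each edge used has a carrier endpoint and belongs to $\mathcal H^{\mathbf T}$. This proves Eq. (1).

The assertion about carriers on one line follows from Proposition 9 and Lemma 6(ii). □

*Proof of Corollary 4.* (1) Necessity was shown at the start of the proof of Proposition 9. For sufficiency, let $\mathcal G$ be saturated, with topological order $1,\dots,k$. Spread carriers uniformly over the intervals $I_j=\{j\}\times((j-1)/k,\,j/k)$. Use the treks $(I_j,\emptyset)$ for each $j$, $(I_i\cup I_j,\emptyset)$ for each $i\to j$, and $(I_i,I_j)$ for each $i\leftrightarrow j$. With probability $k^{-k}$, feature $j$ lands on $I_j$ for all $j\le k$. Equation (1) then gives $\mathcal G$ together with bidirected edges between children of a common parent. These edges are already present.

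(2) Use the continuum of Theorem 3. If carriers had positive probability, the first three features would lie on one line with positive probability, and the middle one would be a separator. Thus all features are readouts, and the only edges are links.

(3) Fix $A,B$ and a finite set $\mathbf W$. Consider the features $Z$ for which $\mathbf W+Z$ is a minimal separating set of $A$ and $B$. Given two of them, pass to a finite graph containing both. By (F1), both are cut vertices between $A$ and $B$ in the moral graph of $An(A,B)$ with $\mathbf W$ removed. The one nearer $B$, together with $\mathbf W$, separates the other from $B$. Hence at most one of these features stays adjacent to $B$ forever, and by (R) almost surely none does. The same holds for $A$.

Now let $X\to Y$ be visible by way of $A$. Each successive vertex after $A$ on the defining path is a parent of $Y$. By induction along the path, each of them, including $X$, belongs to every set separating $A$ and $Y$. So $X$ eventually becomes nonadjacent to $Y$.

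(4) The fractions form a bounded reverse martingale with mean $\Pr(\mathcal P_k=\mathcal P)$. Their limit is a permutation-invariant function of the independent variables used for types and links. Such a function is almost surely constant (Kallenberg 2005, Lemma 7.35). □

Finally, every graph stream can be produced by data. The proof adapts the completeness construction of Geiger and Pearl (1990).

**Proposition 11.** *For every graph stream there is a joint distribution of the features, each with values in $\{0,1\}^{\mathbb N}$, whose CI model on every finite $\mathbf S$ is $\mathcal I(\mathcal G_{\mathbf S})$.*

*Proof.* Fix $A,B$ that are not separated by a finite set $\mathbf Z$, and consider the DAG for the first $n$ features, with $n$ large. A connecting path yields distinct vertices $Y_0=A$, $Y_1,\dots,Y_{r-1}\in\mathbf Z$ and $Y_r=B$. It also yields, for each $i$, a vertex outside $\mathbf Z$ with directed paths to $Y_{i-1}$ and $Y_i$ that meet $\mathbf Z$ at most at their ends.

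Generate an independent fair bit $b_i$ at that vertex and copy it along these paths in its own coordinate. For $0<i<r$, let $Y_i$ store only $b_i+b_{i+1}$ modulo 2. Keep everything else constant. This distribution satisfies all separations among the first $n$ features and uses at most $|\mathbf Z|+1$ bits per feature. The conditional mutual information of $A$ and $B$ given $\mathbf Z$ is at least one bit.

These conditions are closed. A subsequential limit as $n\to\infty$ therefore satisfies every separation and retains the chosen dependence. Take the independent product of these limits over the countably many triples $(A,B,\mathbf Z)$. □

## Appendix B Bounds for Finite Systems

*Proof of Theorem 5.* (1) We may assume $k\le N/2$, since otherwise the bound exceeds one. Let $\mathcal G^s$ be the saturated graph obtained from $\mathcal G$ by adding a bidirected edge between any two children of a common parent.

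Projecting an added edge onto $\mathbf S$ gives nothing new if that parent is outside $\mathbf S$. Otherwise it joins two children of that parent in $\mathcal G_{\mathbf S}$. Hence $L(\mathcal G^s,\mathbf S)=\mathcal G_{\mathbf S}$ whenever $\mathcal G_{\mathbf S}$ is saturated. This applies to all pairs, so $\mathcal G$ and $\mathcal G^s$ have the same causal chains by Lemma 6(ii).

Let $\mathbf S$ be the first $k$ features. If $\tau\le k$, some $Z\in\mathbf S$ is either the center of an unconfounded fork of $\mathcal G_{\mathbf S}$ or a separator in $\mathbf S$ for $\mathcal G^s$. Fix an arrival position and condition on the other $k-1$ features. The feature in that position is uniform among at least $N/2$ candidates. By Propositions 2 and 7, at most
$$k^2/2+5k^2\ell\le 11k^2\ell/2$$
candidates have one of the two properties. A union bound over the $k$ positions gives $11k^3\ell/N$.

(2) Three members of a causal chain contain a separator. The third member of a fixed set of size $\ell$ arrives at expected time $3(N+1)/(\ell+1)$. For a directed path together with isolated features, this arrival time equals $\tau$.

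(3) Put $p=\ell-2$ and $N=4m^2p$. For $i,j\in\{1,\dots,m\}$, use the following features:

- a directed path $\mathbf C_{ij}$ of $p$ features;
- a class $\mathbf A_i$ of $mp$ features, each a parent of the first vertex of $\mathbf C_{ij}$ for all $j$;
- a class $\mathbf B_j$ of $mp$ features, each a child of the last vertex of $\mathbf C_{ij}$ for all $i$; and
- one class $\mathbf E$ of $m^2p$ features, each joined by a bidirected edge to the first vertex of every $\mathbf C_{ij}$.

The longest causal chains consist of a member of $\mathbf A_i$, the path $\mathbf C_{ij}$ and a member of $\mathbf B_j$. They have size $\ell$.

Suppose $A\in\mathbf A_i$, $X\in\mathbf C_{ij}$, $B\in\mathbf B_j$ and $E\in\mathbf E$ have arrived. Then $\{X\}$ is a minimal separating set of $A$ and $B$. In any graph with this CI model, $X$ is therefore an ancestor of $A$ or of $B$. It is not an ancestor of $A$, because $E$ is dependent on $X$ and independent of $A$. So $X$ is an identified cause of $B$.

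Fix $\lambda>0$ and let $r=\lceil\lambda(N/p)^{1/3}\rceil$. For large $m$ we have $r\le m/4$. Each of the first $r$ arrivals hits a new class $\mathbf A_i$ with conditional probability at least $1/8$. Likewise, each of the next $r$ arrivals hits a new class $\mathbf B_j$ with conditional probability at least $1/8$. With probability $1-o(1)$ as $m\to\infty$, at least $r/16$ classes of each kind are hit, and so is $\mathbf E$.

On this event, at least $r^2p/256$ features lie on paths $\mathbf C_{ij}$ between classes that have been hit. Unless one has already arrived, the next $r$ arrivals miss them all with probability at most
$$\exp\!\left(-\frac{r^3p}{256N}\right)\le e^{-\lambda^3/256}.$$
Choose $\lambda$ so that this is less than $\varepsilon$. Since $N/p\le3N/\ell$, the total of $3r$ arrivals is at most $C(N/\ell)^{1/3}$, where $C$ depends only on $\varepsilon$. □
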